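\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rmrk}{Remark}

\newcommand{\g}{\boldsymbol{g}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\wt}{\mathrm{wt}}

\title{\LARGE\bf Disjoint Parity Checks for Polar Decoding Paths\\ That Differ in Two Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\g_0,\ldots,\g_{N-1}$ be the rows of Ar{\i}kan's binary polar transform, and let $i<j$. Polyanskaya, Davletshin, and Polyanskii proved that the weight of $\g_i+\g_j$ cannot be lowered by adding rows with indices greater than $j$. This determines the minimal distance between the cosets of two list decoding paths that differ exactly in positions $i$ and $j$. In this paper, we give a short proof of their theorem that uses no induction. We write down $\wt(\g_i+\g_j)$ pairwise disjoint sets of coordinates, on each of which every word in question has an odd number of ones. We also include brief derivations of their results on the weight distributions along the all-zero decoding path.
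\end{abstract}

\begin{IEEEkeywords}
Polar codes, minimal distance, orthogonal parity checks, weight distribution, successive cancellation list decoding.
\end{IEEEkeywords}

\section{Introduction}

The successive cancellation (SC) decoder of a polar code~\cite{arikan} chooses between two cosets at every information bit, and the successive cancellation list (SCL) decoder~\cite{tal} keeps several cosets at once. Polyanskaya, Davletshin, and Polyanskii~\cite{pdp} studied the distances between these cosets. For SC decoding, they obtained the weight distributions from a recursion. For SCL decoding, they showed~\cite[Theorem~5]{pdp} that, for all $i<j$, the word $\g_i+\g_j$ has the smallest weight in
$$
\g_i+\g_j+\langle \g_{j+1},\ldots,\g_{N-1}\rangle .
$$
The latter theorem has by far the longest proof in~\cite{pdp}. It is an induction on the code length that relies on two lemmas about deleting a binary digit. It treats an exceptional case and three further cases, and it calls on the analogous bound for a single row. A second induction evaluates $\wt(\g_i+\g_j)$. Our purpose is to replace all of this by one direct count.

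Related questions have been considered by several authors. The bound for a single row is a form of the weight-retaining property of Massey, Costello, and Justesen~\cite{mcj}. Yao, Fazeli, and Vardy~\cite{yao} found a recursion for the weight enumerator of the coset of an arbitrary path, and the paper~\cite{ellouze} adapts it to the terms of low weight. These algorithms handle any given path, but a formula valid for all $i$ and $j$ still requires solving the recursion. The authors of~\cite{gelincik} extend the partitioning method of~\cite{pdp} to certain sums of two or three rows combined with rows of larger weight.

Our tool is classical. Parity checks over parallel subcubes are the basis of Reed's decoder~\cite{reed}, and bounding a distance by counting orthogonal checks is standard in majority-logic decoding~\cite{massey}. A weight inequality that amounts to summing along one direction of the cube appears in~\cite[Theorem~2]{gelincik}. What we add is a choice of two families of subcubes that avoid each other and together have exactly $\wt(\g_i+\g_j)$ members. We are not aware of an earlier proof of this kind for two rows.

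\subsection{Outline}
Section~\ref{sec:def} fixes the notation. For completeness, Section~\ref{sec:sc} derives the results of~\cite{pdp} on SC decoding. It is a condensed version of the original argument, and we claim no new idea there. The new proof is in Section~\ref{sec:scl}, which depends only on Section~\ref{sec:def}. Section~\ref{sec:concl} closes with a question about other paths.

\section{Notations and Definitions}\label{sec:def}

Let $N=2^n$ and $[0,N):=\{0,\ldots,N-1\}$. Vectors are rows over $GF(2)$ with coordinates numbered from zero. We write $\supp(\x)$ for the support of $\x$, $\wt(\x)$ for its Hamming weight, and $\langle\cdot\rangle$ for the linear span.

We identify an index $k\in[0,N)$ with the subset of $[0,n)$ formed by the positions of the ones in its binary expansion, position $0$ being the least significant. Thus $k\cap m$ and $k\cup m$ are the bitwise AND and OR, and $|k|$ is the number of ones. The signs $<$ and $\le$ keep their meaning for integers. Note that $k\subseteq m$ implies $k\le m$. For distinct $k$ and $m$, we have $k<m$ exactly when the highest position in which they differ belongs to $m$.

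\subsection{Polar Transform}
Let $\g_0,\ldots,\g_{N-1}$ be the rows of
$$
G_N:=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes n}.
$$
The entry of $G_N$ in row $k$ and column $m$ is a product of $n$ entries of the kernel, one for each bit position. A factor vanishes exactly when its position belongs to $m$ but not to $k$. Hence
\begin{equation}\label{eq:support}
\supp(\g_k)=\{m:\ m\subseteq k\},\qquad \wt(\g_k)=2^{|k|}.
\end{equation}

\subsection{Cosets and Weight Distributions}
The coset of a decoding path $(u_0,\ldots,u_j)$ consists of the words $\sum_{k=0}^{N-1}u_k\g_k$ with arbitrary $u_{j+1},\ldots,u_{N-1}$. For $i\in[0,N)$, and for $i<j<N$, put
\begin{align*}
C^{(n)}(i)&:=\g_i+\langle\g_{i+1},\ldots,\g_{N-1}\rangle,\\
C^{(n)}(i,j)&:=\g_i+\g_j+\langle\g_{j+1},\ldots,\g_{N-1}\rangle.
\end{align*}
Let $S^{(n)}_{i,w}$ count the words of weight $w$ in $C^{(n)}(i)$, and let $A^{(n)}_i(z):=\sum_w S^{(n)}_{i,w}z^w$.

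\section{Weight Distribution for Successive Cancellation Decoding}\label{sec:sc}

The next statement contains Theorems~1 and~2 of~\cite{pdp}. Comparing coefficients in~\eqref{eq:recursion} gives Algorithm~1 of that paper.

\begin{theorem}[{\cite{pdp}}]\label{th:sc}
We have $A^{(0)}_0(z)=z$ and, for $N=2^n$ and $i\in[0,N)$,
\begin{equation}\label{eq:recursion}
A^{(n+1)}_{i}(z)=\sum_{w}S^{(n)}_{i,w}(2z)^w(1+z^2)^{N-w},
\qquad
A^{(n+1)}_{i+N}(z)=A^{(n)}_i(z^2).
\end{equation}
The lowest term of $A^{(n)}_i(z)$ has degree $2^{|i|}$, and its coefficient $s_i^{(n)}$ satisfies
\begin{equation}\label{eq:first}
\log_2 s^{(n)}_i=\sum_{r\in[0,n)\setminus i}2^{|i\cap[0,r)|}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:sc}]
The only word of $C^{(0)}(0)$ is $(1)$. The rows of $G_{2N}$ are the words $(\g_k,\0)$ followed by the words $(\g_k,\g_k)$, and $G_N$ is invertible. Therefore
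$$
C^{(n+1)}(i)=\{(\x,\y):\x+\y\in C^{(n)}(i)\},\qquad
C^{(n+1)}(i+N)=\{(\x,\x):\x\in C^{(n)}(i)\}.
$$
A one of $\x+\y$ comes from a pair $01$ or $10$, which gives the factor $2z$. A zero comes from $00$ or $11$, which gives $1+z^2$. This proves~\eqref{eq:recursion}.

The two rules in~\eqref{eq:recursion} turn a lowest term $sz^d$ into $2^dsz^d$ and $sz^{2d}$, respectively. Start from $z$ and read the bits of $i$ from position $0$ upward. Each one doubles $d$, and each zero adds the current $d$ to $\log_2s$. This yields the degree $2^{|i|}$ and~\eqref{eq:first}.
\end{proof}

\begin{rmrk}
The link with the partial order of the synthetic channels~\cite[Theorem~4]{pdp} can be read from~\eqref{eq:first}. Suppose that $j\ne i$ is obtained from $i$ by steps that either change a zero to a one, or move a one from a position $p$ to a vacant position $q>p$. If a step of the first kind occurs, then $\wt(\g_j)>\wt(\g_i)$. Otherwise the weights are equal and $s_j^{(n)}<s_i^{(n)}$. Indeed, each move replaces the term $r=q$ of~\eqref{eq:first} by a strictly smaller term $r=p$ and increases no other term.
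\end{rmrk}

\section{Minimal Distance for Successive Cancellation List Decoding}\label{sec:scl}

Consider two paths that end at stage $j$ and differ exactly in positions $i$ and $j$. The sums of a word from the first coset and a word from the second form the set $C^{(n)}(i,j)$. The distance between the two cosets is therefore the minimal weight of this set. Since $\g_i+\g_j\in C^{(n)}(i,j)$, that weight is given by the following theorem.

\begin{theorem}[{\cite[Theorem~5]{pdp}}]\label{th:main}
If $0\le i<j<N=2^n$, then every $\x\in C^{(n)}(i,j)$ satisfies
$$
\wt(\x)\ \ge\ 2^{|i|}+2^{|j|}-2^{|i\cap j|+1}\ =\ \wt(\g_i+\g_j).
$$
\end{theorem}

For indices $a\subseteq f$, define the subcube
$$
H(f,a):=\{m\in[0,N):\ m\cap f=a\}.
$$
For a fixed $f$, these subcubes partition the coordinates. We need only the identity that underlies Reed's checks.

\begin{lemma}\label{lem:parity}
If $\x=\sum_k u_k\g_k$ and $a\subseteq f$, then, over $GF(2)$,
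\begin{equation}\label{eq:parity}
\sum_{m\in H(f,a)}x_m=\sum_{k:\ a\subseteq k\subseteq f}u_k .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
By~\eqref{eq:support}, the row $\g_k$ has $2^{|k\setminus f|}$ ones in $H(f,a)$ if $a\subseteq k$, and none otherwise. This number is odd exactly when $a\subseteq k\subseteq f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\x=\sum_k u_k\g_k$, where $u_i=u_j=1$ and $u_k=0$ for all other $k\le j$. Let $t$ be the highest position in which $i$ and $j$ differ, so that $t\in j\setminus i$, and put
$$
f:=(i\cup j)\setminus\{t\}.
$$
Then $i\subseteq f$. Also $f<j$, because $t$ is the highest position in which $f$ and $j$ differ. Consider two families of subcubes:
\begin{enumerate}
\item[(A)] $H(f,a)$ for all $a\subseteq i$;
\item[(B)] $H(j,b)$ for all $b\subseteq j$ such that $b\not\subseteq i\cup\{t\}$.
\end{enumerate}

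\emph{Each subcube contains a one of $\x$.} We apply Lemma~\ref{lem:parity}. In (A), the indices $k$ with $a\subseteq k\subseteq f$ are all less than $j$ and include $i$, so the sum~\eqref{eq:parity} equals $u_i=1$. In (B), the indices $k$ with $b\subseteq k\subseteq j$ are at most $j$ and include $j$. They exclude $i$ because $b\not\subseteq i$, so the sum equals $u_j=1$.

\emph{The subcubes are pairwise disjoint.} Members of the same family belong to one partition. If $m$ lies in a member of (A), then $m\cap j\subseteq(m\cap f)\cup\{t\}\subseteq i\cup\{t\}$, so $m$ lies in no member of (B).

Consequently, $\wt(\x)$ is at least the number of subcubes. Family (A) has $2^{|i|}$ members. Family (B) has $2^{|j|}-2^{|i\cap j|+1}$ members, since the excluded sets $b$ are the subsets of $(i\cap j)\cup\{t\}$. The total equals $\wt(\g_i+\g_j)$, because by~\eqref{eq:support} the supports of $\g_i$ and $\g_j$ have sizes $2^{|i|}$ and $2^{|j|}$ and share $2^{|i\cap j|}$ coordinates.
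\end{proof}

\begin{exmp}\label{ex:checks}
Take $N=16$, $i=3=(0011)_2$, and $j=12=(1100)_2$. Then $t=3$ and $f=7=(0111)_2$. The two families consist of the following sets of coordinates:
\begin{align*}
\text{(A)}&\quad \{0,\underline{8}\},\ \{\underline{1},9\},\ \{\underline{2},10\},\ \{\underline{3},11\};\\
\text{(B)}&\quad \{\underline{4},5,6,7\},\ \{\underline{12},13,14,15\}.
\end{align*}
The support of $\g_3+\g_{12}$ is underlined, and it meets each set once. Each of the rows $\g_{13}$, $\g_{14}$, $\g_{15}$ has an even number of ones in each set. Thus the minimal weight of $C^{(4)}(3,12)$ is $6$.
\end{exmp}

\begin{rmrk}
The proof uses the value of $u_k$ only when $k\subseteq f$ or $k\subseteq j$. Hence $\g_i+\g_j$ has minimal weight even in the coset
$$
\g_i+\g_j+\langle\,\g_k:\ k\not\subseteq f\text{ and }k\not\subseteq j\,\rangle,
$$
which contains $C^{(n)}(i,j)$ and can be strictly larger. In Example~\ref{ex:checks}, the rows $\g_9$, $\g_{10}$, $\g_{11}$ may be added as well.
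\end{rmrk}

\section{Conclusion}\label{sec:concl}

We have shown that the distance between the cosets of two paths that end at stage $j$ and differ exactly in positions $i$ and $j$ is certified by an explicit list of disjoint parity checks. The list is read directly from the binary expansions of $i$ and $j$.

For paths that differ in three or more positions, the distance can be computed by the recursion of~\cite{yao}. We have not treated this case. It would be interesting to know whether it admits an equally explicit list of checks, and with it a closed formula for the distance.

\end{document}
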